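# A short proof of monotonic bounds for multi-horizon stochastic optimization, with a correction to the node-based bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micheli, Varagapriya, Maggioni and Bayraksan (2026) dissect the strategic and operational scenarios of a multi-horizon stochastic program into subgroups. They state that two ways of recombining the subgroups, expectation-based and node-based, give monotonic chains of lower bounds. We prove all their expectation-based chains at once, in full generality, by expanding a single product of unnormalized weights. Their node-based chains are false as stated, and we give a counterexample with two strategic nodes. These chains hold for all problem data exactly when the nodal weights do not depend on the node. The same short argument proves them in that case. It also proves them for arbitrary probabilities once the nodal weights are placed inside the subproblem objectives.

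## 1. Introduction

Long-term planning often couples infrequent investments with frequent operating decisions. A power system, for instance, is expanded over years and dispatched by the hour. The Multi-Horizon Stochastic Program (MHSP) of Kaut et al. (2014) models this by attaching operational scenarios to each node of a strategic scenario tree. Such programs are large, so bounds computed from smaller problems are useful.

Bounds from scenario groups descend from the wait-and-see inequality of Madansky (1960) and the pair subproblems of Birge (1982). Hierarchies of group bounds were developed by Sandıkçı et al. (2013) and Maggioni et al. (2016). Closest to our argument is Maggioni and Pflug (2016), who derive refinement chains from the concavity of the optimal value in the probability measure. Hewitt et al. (2026) record the relations between the weights at consecutive levels of such a chain. For a survey, see Maggioni and Spinelli (2026).

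For MHSPs, the classical bounds were studied by Maggioni et al. (2020). Refinement chains were introduced by Micheli et al. (2026), hereafter MVMB, whose main result is the monotonicity of these chains. It has an expectation-based part (their Propositions 1, 3 and 5) and a node-based part (their Propositions 2 and 6). Their proof of the first part separates fixed from non-fixed scenarios and eliminates strategic nodes one at a time. It then treats the strategic dissection separately, and counts repeated subgroups to combine the two dissections.

This paper makes two contributions.

1. We replace those steps with one identity, which proves the operational, strategic and simultaneous expectation-based chains together (Proposition 1).
2. We show that the node-based part cannot be proved as stated, because it is false. We prove it under a condition that is necessary and sufficient, and we prove a corrected version without that condition (Propositions 2 and 3).

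The one inequality we use is classical. It is the homogeneous form of the concavity used by Maggioni and Pflug, and it also underlies the splitting of objectives in Lagrangean decomposition (Guignard and Kim, 1987). The simplification comes from applying it to unnormalized weights on pairs consisting of a node and an operational scenario. These weights add when subgroups merge, so no transition probabilities between levels are needed. No external result is used in the proofs.

Section 2 sets up the notation, Section 3 proves the bounds, Section 4 gives numerical counterexamples, and Section 5 concludes.

## 2. Preliminaries and Background

### 2.1. Multi-Horizon Scenario Trees

Let $\mathcal N$ be the node set of a finite strategic tree, and let $a(n)$ be the parent of $n$. The strategic scenarios $s\in\mathcal S$ are the root-to-leaf paths, with probabilities $\Pi(s)>0$. Node $n$ has probability $\pi_n=\sum_{s\ni n}\Pi(s)$. As in MVMB, all nodes have the same number of operational scenarios. We index them by one finite set $\Omega$, and write $P_n(\omega)>0$ for their probabilities at node $n$.

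A decision $z=(x_n,y_n^{\omega,\tau})$ consists of nonnegative mixed-integer vectors, where $\tau$ ranges over the operational stages. The constraints are

$$T_nx_{a(n)}+W_nx_n=h_n, \tag{1}$$

$$T_n^{\omega,\tau}y_n^{\omega,\tau-1}+W_n^{\omega,\tau}y_n^{\omega,\tau}=h_n^{\omega,\tau}. \tag{2}$$

Here $y_n^{\omega,0}:=x_n$, and the first term of (1) is absent at the root. The model may also contain non-anticipativity constraints $y_n^{\omega,\tau}=y_n^{\omega',\tau}$. The MHSP minimizes

$$\sum_{n,\omega}\pi_nP_n(\omega)\,C_{n\omega}(z),\qquad\text{where } C_{n\omega}(z):=c_nx_n+\sum_\tau q_n^{\omega,\tau}y_n^{\omega,\tau}.$$

We assume it is feasible, and denote its optimal value by $\mathit{MHSP}$.

For a nonnegative array $w=(w_{n\omega})$, let $Z(w)$ be the set of decisions that satisfy:

- (1) at every node $n$ with some $w_{n\omega}>0$;
- (2) at every pair $(n,\omega)$ with $w_{n\omega}>0$;
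- the non-anticipativity constraints between such pairs.

Define

$$v(w):=\inf_{z\in Z(w)}\ \sum_{n,\omega}w_{n\omega}C_{n\omega}(z)\ \in[-\infty,\infty).$$

This is the optimal value of the problem on the part of the tree where $w$ is positive.

**Lemma 1.** *We have $v(\lambda w)=\lambda v(w)$ for $\lambda>0$. For finitely many nonnegative arrays $w^k$, we have $\sum_kv(w^k)\le v\big(\sum_kw^k\big)$.*

*Proof.* Scaling $w$ does not change $Z(w)$, which gives the first claim. Every $z\in Z(\sum_kw^k)$ lies in each $Z(w^k)$, so $v(w^k)\le\sum_{n,\omega}w^k_{n\omega}C_{n\omega}(z)$. Sum over $k$ and take the infimum over $z$. ∎

### 2.2. Refinement Chains

Let $P$ be a positive probability distribution on a finite set $E$. Let $F\subsetneq E$ be a possibly empty set of *fixed* scenarios. A *block* is a nonempty set $B\subseteq E\setminus F$, and it represents the scenario subset $F\cup B$. MVMB give this subset the weight $\phi(B)$ and the probability distribution $P^B$ determined by

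$$\phi(B)=\frac{P(B)}{P(E\setminus F)},\qquad \phi(B)P^B(e)=P(e)\big(\phi(B)\mathbf 1_F(e)+\mathbf 1_B(e)\big). \tag{3}$$

Both right-hand sides are *additive* in $B$: their value at a disjoint union is the sum of their values at the parts.

A *refinement chain* is a sequence of partitions of $E\setminus F$ into blocks, in which each level arises by merging blocks of the preceding level. The top level has the single block $E\setminus F$, for which $\phi(B)=1$ and $P^B=P$. MVMB take blocks of equal size within each level, but we do not need this.

Fix a strategic chain $\mathcal A_1,\dots,\mathcal A_L$ on $\mathcal S$ and an operational chain $\mathcal B_1,\dots,\mathcal B_\Gamma$ on $\Omega$, each with its own fixed set. Applied to $\Pi$, formula (3) defines $\phi(A)$ and $\Pi^A$, and we put $\pi_n^A=\sum_{s\ni n}\Pi^A(s)$. Applied to $P_n$, it defines $\phi_n(B)$ and $P_n^B$. Hence

$$\phi(A)\pi_n^A,\qquad \phi_n(B),\qquad \phi_n(B)P_n^B(\omega)\qquad\text{are additive in their blocks.} \tag{4}$$

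## 3. Lower Bounds via Scenario Tree Decomposition

We dissect both components simultaneously. Dissecting only the operational component is the case $\ell=L$ below, and dissecting only the strategic component is the case $\gamma=\Gamma$.

### 3.1. Expectation-Based Combination

*Dissection.* A subgroup at level $(\ell,\gamma)$ is a tuple $G=(A,(B_n)_{n\in\mathcal N})$ with $A\in\mathcal A_\ell$ and every $B_n\in\mathcal B_\gamma$. Its weight and its array of probabilities are

$$\phi(G)=\phi(A)\prod_{n\in\mathcal N}\phi_n(B_n),\qquad p^G_{n\omega}=\pi_n^AP_n^{B_n}(\omega).$$

*Subproblems & Bound.* The subproblem of $G$ has optimal value $v(p^G)$.

**Definition 1** (MVMB, Definitions 7 and 8). The expectation-based bound is

$$\mathit{MHEG}(\ell,\gamma):=\sum_{G\text{ at level }(\ell,\gamma)}\phi(G)\,v(p^G).$$

MVMB choose $B_n$ only at nodes with $\pi_n^A>0$. This gives the same value, since at any other node $B_n$ does not affect $p^G$ and the factors $\phi_n(B_n)$ sum to one.

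Their operational and strategic bounds are $\mathit{MHEOG}(\gamma)=\mathit{MHEG}(L,\gamma)$ and $\mathit{MHESG}(\ell)=\mathit{MHEG}(\ell,\Gamma)$. At the top of both chains, $\mathit{MHEG}(L,\Gamma)=\mathit{MHSP}$.

*Properties.* The following statement therefore contains Propositions 1, 3 and 5 of MVMB.

**Proposition 1.** *If $\ell\le\ell'$ and $\gamma\le\gamma'$, then*

$$\mathit{MHEG}(\ell,\gamma)\le\mathit{MHEG}(\ell',\gamma')\le\mathit{MHSP}.$$

*Proof.* The array $w^G:=\phi(G)p^G$ has entries

$$w^G_{n\omega}=\big[\phi(A)\pi_n^A\big]\,\big[\phi_n(B_n)P_n^{B_n}(\omega)\big]\prod_{m\ne n}\phi_m(B_m).$$

Each component of $G$ occurs in exactly one factor, and that factor is additive by (4). Given a subgroup $G'$ at level $(\ell',\gamma')$, split its blocks into blocks of level $(\ell,\gamma)$ and expand the product. This gives

$$w^{G'}=\sum_{G\subseteq G'}w^G,$$

where $G$ ranges over level $(\ell,\gamma)$ and inclusion is componentwise. Each $G$ lies in exactly one $G'$, so Lemma 1 yields

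$$\mathit{MHEG}(\ell,\gamma)=\sum_{G'}\sum_{G\subseteq G'}v(w^G)\le\sum_{G'}v(w^{G'})=\mathit{MHEG}(\ell',\gamma').$$

Comparison with level $(L,\Gamma)$ gives the second inequality. ∎

**Remark 1.** MVMB write $\mathit{MHESG}$ in two further forms. The first has a copy of $y_n$ for each strategic scenario through $n$. Given $x_n$, these copies face identical problems, so the optimal value is unchanged. The second, their Proposition 4, gives node $n$ the coefficient $\sum_{s\ni n}\Pi(s)\big(\phi(A)\mathbf 1_F(s)+\mathbf 1_A(s)\big)$, where $F$ is the strategic fixed set. By (3) this equals $\phi(A)\pi_n^A$, which proves that proposition too.

### 3.2. Node-Based Combination

*Dissection.* We now use the same operational block $B$ at every node. This leaves only $|\mathcal A_\ell|\,|\mathcal B_\gamma|$ subgroups $(A,B)$. Put

$$p^{A,B}_{n\omega}=\pi_n^AP_n^B(\omega),\qquad w^{A,B}_{n\omega}=\big[\phi(A)\pi_n^A\big]\,\big[\phi_n(B)P_n^B(\omega)\big].$$

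*Subproblems & Bound.* MVMB optimize with the array $p^{A,B}$ and then evaluate the solution with the array $w^{A,B}$.

**Definition 2** (MVMB, Definitions 3 and 9). Given solutions $\hat z^{A,B}$ attaining $v(p^{A,B})$, set

$$\mathit{MHNG}(\ell,\gamma):=\sum_{A\in\mathcal A_\ell}\sum_{B\in\mathcal B_\gamma}\sum_{n,\omega}w^{A,B}_{n\omega}C_{n\omega}(\hat z^{A,B}),\qquad \mathit{MHNOG}(\gamma):=\mathit{MHNG}(L,\gamma).$$

Their Propositions 2 and 6 assert that $\mathit{MHNG}$ is nondecreasing in both levels, and hence at most $\mathit{MHSP}$. The proofs take an inequality between two sums over nodes and multiply the terms of node $n$ by $\phi_n(B)$. This need not preserve the inequality when the multipliers differ between nodes. The remedy is to apply the weights before optimizing.

**Definition 3.** The corrected node-based bound is

$$\mathit{MHNG}^*(\ell,\gamma):=\sum_{A\in\mathcal A_\ell}\sum_{B\in\mathcal B_\gamma}v(w^{A,B}).$$

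The number of subproblems, their variables and their constraints are the same as in Definition 2. Only the objective coefficients change. The bound is finite if, for example, all costs are nonnegative.

*Properties.* Call level $\gamma$ *node-independent* if, for every $B\in\mathcal B_\gamma$, the weight $\phi_n(B)$ is the same at all nodes $n$.

**Proposition 2.**

(a) *If $\ell\le\ell'$ and $\gamma\le\gamma'$, then*

$$\mathit{MHNG}^*(\ell,\gamma)\le\mathit{MHNG}^*(\ell',\gamma')\le\mathit{MHESG}(\ell')\le\mathit{MHSP}.$$

(b) *If level $\gamma$ is node-independent, then $\mathit{MHNG}(\ell,\gamma)=\mathit{MHNG}^*(\ell,\gamma)$ for every $\ell$ and every choice of optimal solutions.*

*Proof.* (a) Let $A'\in\mathcal A_{\ell'}$ and $B'\in\mathcal B_{\gamma'}$. By (4),

$$w^{A',B'}=\sum_{A\subseteq A',\ B\subseteq B'}w^{A,B},$$

where $A\in\mathcal A_\ell$ and $B\in\mathcal B_\gamma$. Apply Lemma 1 and sum over $(A',B')$ to obtain the first inequality. The other two are special cases of it, because $\mathit{MHNG}^*(\ell',\Gamma)=\mathit{MHESG}(\ell')$ and $\mathit{MHNG}^*(L,\Gamma)=\mathit{MHSP}$.

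(b) Here $w^{A,B}$ is a positive multiple of $p^{A,B}$, so the two problems have the same minimizers. ∎

The hypothesis of (b) is also necessary for $\mathit{MHNG}$ to be a valid bound.

**Proposition 3.** *Fix the tree, its probabilities and the refinement chains. If level $\gamma$ is not node-independent, then there is a linear MHSP on this tree, with nonnegative costs and unique subproblem solutions at level $(L,\gamma)$, for which $\mathit{MHNOG}(\gamma)>\mathit{MHSP}$.*

*Proof.* Since the tree is connected, some node $n$ and its parent $a$ have different weight vectors on $\mathcal B_\gamma$. Both vectors sum to one, so some block $B$ satisfies

$$\delta:=\phi_a(B)-\phi_n(B)>0.$$

Take scalar variables with $x_a+x_n=1$, and with $y_a^{\omega,1}=x_a$ and $y_n^{\omega,1}=x_n$ for all $\omega$. Fix all other variables at zero. With $F$ the operational fixed set, choose zero strategic costs and operational costs such that

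$$\pi_aC_{a\omega}=\big(1+\delta\,\mathbf 1_{\Omega\setminus(F\cup B)}(\omega)\big)y_a^{\omega,1},\qquad \pi_nC_{n\omega}=\big(1+\delta\,\mathbf 1_B(\omega)\big)y_n^{\omega,1}.$$

In the subproblem of $B$, a unit of $x_a$ costs $1$ and a unit of $x_n$ costs more. Its unique solution is $x_a=1$, which contributes $\phi_a(B)$ to $\mathit{MHNOG}(\gamma)$. For any other block $B'\in\mathcal B_\gamma$ the roles are reversed: the unique solution is $x_n=1$, which contributes $\phi_n(B')$. Therefore

$$\mathit{MHNOG}(\gamma)=\phi_a(B)+1-\phi_n(B)=1+\delta.$$

Taking $x_n=1$ in the full problem gives $\mathit{MHSP}\le1+\delta P_n(B)$. This is less than $1+\delta$, since $P_n(B)\le\phi_n(B)<1$. ∎

Thus, on a given tree with given chains, Propositions 2 and 6 of MVMB hold for all costs and constraints **if and only if** every operational level is node-independent.

**Remark 2.** The condition fails for the tree in Example 2 of MVMB, where one block has nodal weights $2/5$, $2/6$ and $4/7$. It holds whenever all nodes share the same operational probabilities, so node-based bounds computed for such instances remain valid.

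## 4. Numerical Counterexamples

Both examples have $\Omega=\{1,2\}$, one operational stage and no fixed scenarios. Level 1 consists of single scenarios. The variables are nonnegative scalars with $y_n^{\omega,1}=x_n$, and strategic costs are zero. We write $q_n$ for the pair of operational unit costs at node $n$. The operational probabilities are $(3/4,1/4)$ at the root $0$ and $(1/4,3/4)$ at every other node.

**Example 1.** Let the root have a single child $1$, with $x_0+x_1=1$, $q_0=(1,2)$ and $q_1=(2,1)$. The expected unit cost is $5/4$ at both nodes.

The subproblem of scenario 1 chooses $x_0=1$, and that of scenario 2 chooses $x_1=1$. Each pays $1$ at a node where its weight is $3/4$. Hence

$$\mathit{MHNOG}(1)=\tfrac32>\tfrac54=\mathit{MHSP},$$

contrary to Proposition 2 of MVMB. The valid bounds are $\mathit{MHEOG}(1)=17/16$ and $\mathit{MHNG}^*(1,1)=\tfrac12+\tfrac12=1$.

**Example 2.** Monotonicity in the strategic level fails as well. Let the root have two equally likely children, with

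$$x_0+x_1=x_0+x_2=1,\qquad q_0=(2,1),\quad q_1=(3,0),\quad q_2=(0,0).$$

Every subproblem of operational scenario 2 chooses $x_0=0$ and contributes nothing. For scenario 1 there are two cases.

- On the full strategic tree, $x_0=1$ costs $2$ and $x_0=0$ costs $3/2$. The latter is chosen, so $\mathit{MHNG}(2,1)=\tfrac12\cdot\tfrac14\cdot3=\tfrac38$.
- With the strategic paths separated, the path through node 1 chooses $x_0=1$ at cost $2$, and the other path pays nothing. So $\mathit{MHNG}(1,1)=\tfrac12\cdot\tfrac34\cdot2=\tfrac34$.

Without operational dissection, the expected unit costs at the three nodes are $7/4$, $3/4$ and $0$, so $x_0=0$ is optimal on both paths. Consequently

$$\mathit{MHNG}(1,1)=\tfrac34>\tfrac38=\mathit{MHNG}(2,1)=\mathit{MHNG}(1,2)=\mathit{MHSP},$$

contrary to both parts of Proposition 6 of MVMB.

## 5. Conclusions

The monotonic chains follow from two facts: unnormalized subgroup weights add under merging, and the optimal value is superadditive in these weights. This proves the expectation-based results of MVMB for all three dissections, with arbitrary probabilities, fixed scenarios and integer variables. Their node-based chains are valid for all data precisely when the nodal weights agree across nodes. Placing those weights in the subproblem objectives gives valid chains in every case, with the same number and size of subproblems.
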